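# Designing Planar Networks for Selfish Users Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Closing streets can reduce the travel time of selfish traffic. Roughgarden proved that it is NP-hard to choose the closures well: with polynomial latency functions of degree $p$, the $O(p/\ln p)$ guarantee obtained by closing nothing is optimal up to a constant factor. His reduction for a fixed degree uses a disjoint paths problem that is easy in planar graphs and in undirected graphs. It therefore leaves room for an approximation scheme on networks that resemble road maps.

We rule out such a scheme for every degree $p\ge 2$, assuming $P\neq NP$. There is an absolute constant $c>0$ such that the best subnetwork is NP-hard to approximate within $1+c\,p/\ln p$, even in a rectangular grid of two-way streets with one source and one destination. This matches the guarantee of closing nothing up to a constant factor. We also exclude an approximation scheme when all latency functions have the form $ax^\beta+b$ with $a,b\ge0$, for every fixed integer $\beta\geq2$. The case of linear latency functions remains open.

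The proofs rest on a result about planar graphs that may be of separate interest. For every $\epsilon>0$ there is a constant $\Lambda$ such that, in a grid with integer edge lengths between $0$ and $\Lambda$, it is NP-hard to approximate within a factor $1/\epsilon$ the maximum number of disjoint top-to-bottom paths of length exactly $\Lambda$.

# 1 Introduction

### Braess's Paradox and Network Design

In selfish routing, a large population travels from a source $s$ to a destination $t$, and the latency of each edge grows with its use. At equilibrium every user takes a quickest path, so all users experience the same latency. Braess [4] observed that deleting an edge can lower this latency. The *network design problem* asks for the subnetwork in which it is smallest.

Roughgarden [17] determined the approximability of this problem in general directed networks. The *trivial algorithm*, which deletes nothing, has ratio $4/3$ for linear latency functions, $O(p/\ln p)$ for polynomials of degree $p$, and $\lfloor n/2\rfloor$ for arbitrary functions on $n$ vertices. Unless $P=NP$, the first and third ratios are optimal and the second is optimal up to a constant factor.

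Later work extended the hardness to several commodities [14], gave algorithms for special cases such as networks with few and short paths [10], and treated investment in capacity [11].

### Road Networks

The paradox is of most interest for roads, where computations on city maps have found harmful streets [22]. Road networks are close to planar, and most of their streets are two-way. Their latency functions are usually modeled as $ax^4+b$ [5].

The reductions in [17] do not reach this setting.

- For a fixed degree they start from the problem of finding two disjoint directed paths. This problem is solvable in polynomial time in planar digraphs [18] and in undirected graphs [20].
- The reduction for arbitrary latency functions does produce planar multigraphs. However, it starts from the weakly NP-hard problem Partition, and it needs functions steep enough to detect exponentially small relative changes in flow.

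Recent work on grids analyzes the addition of a single edge [15], and does not address the choice of a subnetwork.

There was also reason to expect a positive result. Many problems that are hard to approximate in general graphs have approximation schemes in planar graphs [2]. A reduction that lays out a planar arrangement of local gadgets typically gives no constant gap, because one can sacrifice a small fraction of the gadgets and solve the remaining pieces separately.

### Our Results

We consider three classes of networks, each with a single source and a single destination:

- **(a)** planar two-way networks in which at most four streets meet at a vertex, with $s$ and $t$ on the outer face;
- **(b)** planar acyclic directed networks;
- **(c)** rectangular grids of two-way streets, with $s$ and $t$ at specified vertices.

For (a) and (c), the results hold whether the designer closes whole streets or individual directions. Polynomials always have non-negative coefficients.

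**Theorem 1.1** *There is a constant $c>0$ such that, for every integer $p\ge2$, network design with polynomial latency functions of degree at most $p$ is NP-hard to approximate within a factor $1+c\,p/\ln p$ on each of the classes (a), (b) and (c).*

**Theorem 1.2** *For every integer $\beta\ge2$ there is a $\kappa>0$ such that network design is NP-hard to approximate within a factor $1+\kappa$ on each of the classes (a), (b) and (c), even if every latency function has the form $ax^\beta+b$ with $a,b\ge0$.*

Thus planarity does not change the order of the best achievable ratio. To our knowledge, an approximation scheme for planar single-commodity networks had not been excluded for any fixed degree.

We also show that, for large $p$, a paradox of the largest possible order is NP-hard to tell from one of bounded severity in a planar network (Corollary 5.2). We have not tried to optimize the constants, and we prove nothing for linear latency functions.

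### Techniques

With strictly convex latency functions, a designer may prefer slowing a connection down to either keeping or removing it. Cole, Dodis and Roughgarden [9] showed that added costs can outperform edge removal. A designer who can only close streets must create a delay by forcing a detour.

We build a network that calls for many disjoint detours, all of the same length. Each detour collects its length from several distant parts of a grid, and this lets a planar graph express non-planar constraints.

A constant gap can enforce a length only to constant precision, so a single detour carries only a constant amount of information. Disjoint paths in the plane, however, keep their left-to-right order. A bundle of $O(\log n)$ neighboring detours therefore carries a word. If these words come from a suitable code, a bundle can be recognized wherever it goes. Planarity is thus what makes the reduction sound.

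Several ingredients have precedents.

- Chuzhoy, Kim and Nimavat [7, 8] proved inapproximability for disjoint paths in grids, using many designated source-sink pairs. Our paths have interchangeable endpoints, and the code takes the place of the pairing.
- The code is built greedily, like the inner codes for insertions and deletions of Schulman and Zuckerman [19].
- Checking consistency through the digits of a sum is a standard device [12].
- Our amplification step uses the Braess graphs and the simulated capacities of [17]. The accumulation of small latency errors along such graphs also appears in [6, 13].

### Organization

Section 2 describes the model and the results that we quote. Section 3 proves the theorem on disjoint paths of prescribed length. Section 4 derives Theorem 1.2, and Section 5 amplifies the gap to give Theorem 1.1. Section 6 lists open questions.

# 2 Preliminaries

## 2.1 The Model

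A network is a directed graph $G$ with a source $s$, a sink $t$, and a continuous, non-negative, non-decreasing latency function $\ell_e$ on each edge $e$. A flow $f$ of *rate* $r$ distributes $r$ units over the simple $s$-$t$ paths. Paths that receive a positive amount are *flow paths*, and $f_e$ is the amount that uses $e$. The *cost* of $f$ is $\sum_e f_e\ell_e(f_e)$.

A flow is a *Nash flow* if every flow path is a shortest path under the lengths $\ell_e(f_e)$. The following facts are standard; see [3] and [17, Section 2].

**Proposition 2.1** *A network with an $s$-$t$ path has, for every rate, a Nash flow whose flow-carrying edges form an acyclic graph. All Nash flows of that rate have the same common path latency.*

*A flow $f$ is a Nash flow if and only if the vertices reachable from $s$ have labels $d$, with $d(s)=0$, such that $d(w)-d(v)\le\ell_e(f_e)$ for every edge $e=(v,w)$ between them, with equality when $f_e>0$. The common latency is then $d(t)$.*

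We write $L(H,r)$ for the common latency in a subnetwork $H$, and put $L(H,r)=\infty$ if $H$ has no $s$-$t$ path. A Nash flow has cost $rL(H,r)$. The network design problem is to minimize $L(H,r)$ over the subnetworks $H$ of $G$.

**Proposition 2.2 ([16])** *With polynomial latency functions of degree at most $p$, a Nash flow costs at most*
$$\rho_p=\bigl(1-p(p+1)^{-(p+1)/p}\bigr)^{-1}$$
*times as much as any flow of the same rate. For $p\ge2$ we have $\rho_p=\Theta(p/\ln p)$.*

In particular, the trivial algorithm has ratio at most $\rho_p$.

## 2.2 Two-Way Networks

A *two-way network* is obtained from an undirected graph by replacing each edge, or *street*, with two opposite directed edges that have the same latency function. One could instead let the two directions share their congestion. This gives the same value of $L$, because an acyclic Nash flow uses at most one direction of each street and remains a Nash flow when congestion is shared.

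Call a flow *tight, with latency $T$*, if there are labels with $d(s)=0$, $d(t)=T$, and $d(w)-d(v)=\ell_e(f_e)$ on every flow-carrying edge $e=(v,w)$. By Proposition 2.1, a tight flow is a Nash flow in the subnetwork of its flow-carrying edges. It remains one when the reverse edges are added, since $d$ does not increase along them.

We will exhibit good designs as tight flows and prove lower bounds for all directed subnetworks. This covers both ways of closing two-way streets.

## 2.3 Three Tools

**Proposition 2.3 ([1])** *For every $\gamma>0$ there is a constant $\Delta$ such that the following is NP-hard. Given a graph $X$ of maximum degree at most $\Delta$ and an integer $m$ with $1\le m\le|V(X)|$, distinguish whether $X$ has an independent set of size $m$ or every independent set has size at most $\gamma m$.*

**Proposition 2.4 ([21])** *Given a planar graph of maximum degree at most four, one can find in polynomial time a subdivision of it inside a rectangular grid of polynomial size.*

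The last tool is a familiar consequence of the Jordan curve theorem.

**Proposition 2.5** *In a graph drawn without crossings in a disc, two paths must share a vertex if their four ends lie on the boundary and alternate around it.*

# 3 Disjoint Paths of Prescribed Length

A *crossing* of a rectangular grid is a simple path from a vertex of the top row to a vertex of the bottom row. "Disjoint" always means vertex-disjoint.

A *course* is an orientation of the grid in which vertical edges point down, the edges within each row point the same way, and the top and bottom rows point left. A course is acyclic. Courses are needed only for class (b); crossings need not follow them.

**Theorem 3.1** *For every $\epsilon\in(0,1]$ there is a positive integer $\Lambda$ for which the following problem is NP-hard. The input is an integer $N\ge1$ and a grid $\Gamma$ with a course and with edge lengths in $\{0,\dots,\Lambda\}$. The edges of length zero form a connected spanning subgraph. The task is to distinguish two cases.*

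- *"Yes": There are disjoint crossings $P_1,\dots,P_{3N}$ that follow the course. The path $P_i$ begins and ends in column $i$, and meets the top and bottom rows only at its ends. Its length is $\Lambda$ if $i\equiv2\pmod 3$, and $0$ otherwise.*
- *"No": Every family of disjoint crossings of length exactly $\Lambda$ has fewer than $\epsilon N$ members.*

## 3.1 Lengths That Compare Letters

Write $[k]=\{1,\dots,k\}$.

**Lemma 3.2** *For integers $h\geq 2$ and $q\ge1$ there are positive integers $\Lambda$ and $\lambda(j,z)\le\Lambda$, for $j\in[h]$ and $z\in[q]$, with the following property. A multiset of pairs has $\lambda$-sum $\Lambda$ if and only if it equals $\{(1,z),\dots,(h,z)\}$ for some $z$.*

*Proof:* Let $Q=2h+1$ and $Z=Q^{hq}$. Assign the powers $Q^0,\dots,Q^{hq-1}$ bijectively to the pairs, and write $\pi(j,z)$ for the power given to $(j,z)$. Reading $j$ modulo $h$, put
$$\lambda(j,z)=Z+\pi(j,z)-\pi(j+1,z),\qquad \Lambda=hZ .$$
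The multisets in the statement have sum $\Lambda$.

Conversely, each $\lambda(j,z)$ differs from $Z$ by less than $Z/(2h+1)$. A multiset with sum $\Lambda$ therefore has exactly $h$ members. If $n_{j,z}$ are its multiplicities, then
$$\sum_{j,z}(n_{j,z}-n_{j-1,z})\,\pi(j,z)=0 .$$
This is an expansion in base $2h+1$ with digits in $[-h,h]$, so all digits vanish. Hence $n_{j,z}$ does not depend on $j$. As there are $h$ members in total, exactly one $z$ occurs, and it occurs once with each $j$. ■

## 3.2 Words That Survive Distortion

Fix a word length $B$. Call a partial map $\varphi:[B]\to\mathbb Z$ *tame* if it is injective and $|\varphi(b)-\varphi(b')|\le3|b-b'|$ on its domain. An *alignment* is a set of the form
$$\{(b,b'):\varphi(b)=\psi(b')\}$$
with $\varphi$ and $\psi$ tame. An alignment is a partial matching, and every subset of an alignment is again an alignment.

Words $W,W'\in[q]^B$ are *$\delta$-confusable* if there is an alignment of size at least $\delta B$ such that $W(b)=W'(b')$ for all of its pairs. This relation is symmetric.

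**Lemma 3.3** *For every $\delta\in(0,1]$ there is a $q$ such that, for every $B\ge1$, one can find in time $2^{O(B)}$ a set of $2^B$ words in $[q]^B$, no two of which are $\delta$-confusable.*

*Proof:* A tame map has one of $2^B$ domains. Between consecutive domain points at distance $t$, its increment takes one of at most $6t+1\le7^t$ values. Up to an additive constant, there are thus at most $14^B$ tame maps.

A non-empty alignment is determined by two such classes of maps together with one of its pairs. So there are at most $14^{2B}B^2\le784^B$ non-empty alignments.

Choose $q\ge1568^{1/\delta}$. Given $W$, an alignment of size at least $\delta B$ prescribes at least $\delta B$ letters of $W'$. The fraction of words confusable with $W$ is therefore at most $784^Bq^{-\delta B}\le2^{-B}$. Repeatedly select a remaining word and discard all words confusable with it. At least $2^B$ words are selected, and exhaustive search takes time $2^{O(B)}$. ■

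## 3.3 Proof of Theorem 3.1

Apply Proposition 2.3 with $\gamma=\epsilon/13$ to obtain $\Delta\ge1$. Put
$$h=2\Delta,\qquad \theta=\frac{\epsilon}{4h(\Delta+1)},\qquad \delta=\frac{\theta^2}{9}.$$
Take $q$ from Lemma 3.3, and then $\lambda$ and $\Lambda$ from Lemma 3.2. All of these depend only on $\epsilon$.

**Construction.** Let $(X,m)$ be an instance with $n\ge2$ vertices. Put $B=\lceil\log_2n\rceil$ and $N=mB$. Give the vertices $v$ of $X$ words $W_v\in[q]^B$, no two of which are $\delta$-confusable.

Color the edges of $X$ greedily with $h$ colors, so that every color class is a matching. For each color $j$, create a *gate* for each edge of that color, and a gate for each vertex not covered by that color. A gate has one *slot* $(v,j)$ for each of its one or two vertices $v$. Thus every vertex has exactly one slot of each color, and two distinct vertices share a gate if and only if they are adjacent.

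The grid has $6N+6B$ columns: $3N$ on the left, $6B$ in the middle, and $3N$ on the right. Between its top and bottom rows lies a sequence of *zones* of $6N$ rows each. There is one more zone than there are gates. In each zone the first $3N$ rows point right and the rest point left.

Each gate is placed between its own pair of consecutive zones, and consists of the $6B$ vertical edges that join them in the middle columns. Its first slot consists of the first $3B$ of these edges. Its second slot, if it has one, consists of the others.

For $b\in[B]$, edge number $3b-1$ of slot $(v,j)$ is called its $b$th *delay edge*, and has length $\lambda(j,W_v(b))$. All other edges have length zero. The horizontal edges and the first column already connect the grid. The construction takes polynomial time.

**The "yes" case.** We first note that a zone can move $3N$ disjoint paths from any columns $c_1<\dots<c_{3N}$ to any columns $c_1'<\dots<c'_{3N}$. Move one path per row while the others continue straight down. Use the right-pointing rows for the paths that must go right, starting with the rightmost. Then use the left-pointing rows for those that must go left, starting with the leftmost. When path $i$ moves right, path $i+1$ is in a column at least $c'_{i+1}>c'_i$, so there is no collision. Moves to the left are symmetric.

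Let $u_1,\dots,u_m$ be an independent set. Divide the $3N$ paths into $m$ consecutive bundles of $3B$ paths, one for each $u_i$. A gate has a slot for at most one $u_i$. If it has one, route the bundle of $u_i$ through that slot, the earlier bundles through the left columns, and the later bundles through the right columns. Otherwise route all paths through the left columns. Start and finish in columns $1,\dots,3N$.

Path number $3b-1$ in the bundle of $u_i$ has length $\sum_j\lambda(j,W_{u_i}(b))=\Lambda$. All other paths have length zero.

**The "no" case.** Suppose that every independent set has size at most $\gamma m$. Since $X$ has an independent set of size at least $n/(\Delta+1)$,
$$nB\le(\Delta+1)N. \tag{1}$$
Assume, for a contradiction, that there are at least $\epsilon N$ disjoint crossings of length $\Lambda$. Index them consecutively, in the order of their starting columns. We use planarity through the following statement.

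> **(P)** If two of these paths use edges of one gate that are $t$ columns apart, then their indices differ by at most $t$.

To prove (P), extend every path vertically at both ends to the boundary of a rectangle surrounding the grid. Each path with an intermediate index separates the two given paths. It must therefore meet the horizontal segment joining the midpoints of the two edges. That segment meets only $t-1$ other edges, and no two paths share an edge.

By Lemma 3.2, each path uses exactly one delay edge of each color, and these edges carry the same letter. We say that the path *belongs* to the $h$ slots containing them.

For a slot, map $b$ to the index of the path, if any, that uses its $b$th delay edge. This map is injective, and by (P) it is tame. The paths that belong to two given slots thus define an alignment on which the two words agree. Consequently:

> **(W)** If $u\ne v$, then fewer than $\delta B$ paths belong to both $(u,1)$ and $(v,j)$.

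Call a slot *heavy* if at least $\theta B$ paths belong to it. By (1), at most $hn\theta B\le\epsilon N/4$ paths belong to a slot that is not heavy. Discard them.

Next, fix a slot $(u,1)$ and a color $j$. By (P), the indices of the paths belonging to any one slot lie in an interval of at most $3B$ integers. So the slots that share a path with $(u,1)$ have all of their paths within a single interval of at most $9B$ indices. Distinct slots of color $j$ have no path in common. Hence at most $9/\theta$ heavy slots of color $j$ share a path with $(u,1)$.

By (W) and (1), the number of remaining paths that belong to slots of two different vertices is at most
$$n\cdot h\cdot\frac9\theta\cdot\delta B=hn\theta B\le\frac{\epsilon N}4 .$$
Discard these as well.

At least $\epsilon N/2$ paths are left, and each belongs to all $h$ slots of a single vertex. List them in order, and select the first and every $6B$th one after it. This selects at least $\epsilon N/(12B)=\epsilon m/12$ paths, whose indices differ pairwise by at least $6B$.

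By (P), no two selected paths use the same gate. Their vertices are therefore distinct and pairwise non-adjacent. Since $\epsilon m/12>\gamma m$, this is a contradiction. ■

# 4 A Constant Gap

Fix an integer $\beta\ge2$. Throughout this section and the next, we use Theorem 3.1 with $\epsilon=1/3$.

Call a network *standard* if it belongs to class (a) and comes with an acyclic orientation of its streets.

**Proposition 4.1** *There are a constant $\kappa\in(0,1)$ and a polynomial-time construction that turns an instance of Theorem 3.1 into a standard network $G$ with the following properties. Every latency function has the form $ax^\beta+b$ with $a,b\geq 0$, and at most two streets meet at each of $s$ and $t$. Moreover:*

1. *For a "yes" instance, $G$ has a tight flow of rate $1$ and latency $1$ that follows the orientation.*
2. *Let $r\in[1-\kappa,1+\kappa]$. For a "no" instance, $L(H,r)>1+\kappa$ for every subnetwork $H$. For every instance, $L(G,r)>1+\kappa$.*
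3. *For every instance, $G$ has a flow of rate $1$ and cost at most $1$.*

## 4.1 A Useful Detour

Define a *fast* and a *slow* latency function by
$$F(x)=x^\beta,\qquad S(x)=1+2^{\beta-1}x^\beta ,$$
and let $g(x)=F(x)+S(1-x)$. Then $g'(2/3)=0$, and $g''$ is positive throughout $[0,1]$. So for some $c_\beta>0$,
$$g(x)\ge g^*+c_\beta(x-2/3)^2\quad\text{on }[0,1],\qquad\text{where } g^*=g(2/3)=1+(2/3)^{\beta-1}<2. \tag{2}$$
Put
$$D=g^*-2F(2/3)=1-\tfrac13(2/3)^{\beta-1}\in(0,1).$$

These numbers come from Braess's four-node network, with routes fast–slow, slow–fast, and fast–middle–fast. If the middle edge has constant latency $D$, then one third of a unit on each route is a Nash flow with latency $g^*$.

For $\beta=2$, the equilibrium latency is $2$ when the middle edge has latency zero, and $7/4$ when it is removed. It is $5/3$ when the middle edge has latency $D=7/9$.

## 4.2 The Construction

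We join $N$ copies of this example to the grid $\Gamma$, so that the designer must supply their connections. Neighboring copies are kept at very different distances from the source, which prevents them from sharing a detour.

Let $\omega>0$ be a rational constant, sufficiently small in terms of $\beta$ and $\Lambda$, and let $\eta=\omega^{12}$. The streets of $G$ are as follows.

- **Grid streets.** An edge of $\Gamma$ of length $\lambda$ has constant latency $\eta D\lambda/\Lambda$.
- **Fast and slow streets.** For each $i\in[N]$, add vertices $\sigma_i$ above the grid and $\tau_i$ below it. Join $\sigma_i$ to the top row by a fast street to column $3i-1$ and a slow street to column $3i$. Join $\tau_i$ to the bottom row by a slow street to column $3i-2$ and a fast street to column $3i-1$. Fast and slow streets have latency functions $\eta F$ and $\eta S$.
- **Spines.** Add paths $s=s_1,s_2,\dots,s_N$ and $t=t_1,t_2,\dots,t_N$ with latency zero.
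- **Entrances and exits.** Entrance $i$ is a street $s_i\sigma_i$, and exit $i$ is a street $\tau_it_i$. For odd $i$, the entrance has latency $x^\beta$ and the exit has latency $(x^\beta+\beta+1)/2$. For even $i$, the two functions are exchanged.

The grid streets and the fast and slow streets form the *core*. It is drawn in a disc with $\sigma_1,\dots,\sigma_N,\tau_N,\dots,\tau_1$ on the boundary, in this order.

Orient the grid by its course, the spines away from $s$ and toward $t$, and all other streets downward. The network is standard.

We analyze it at rates near $N$, and rescale at the end. Put
$$L_0=2+\beta/2,\qquad L^*=L_0+\eta g^* .$$
Here $L_0$ is the combined latency of entrance $i$ and exit $i$ when each carries one unit.

**Lemma 4.2** *For a "yes" instance, $G$ has a tight flow of rate $N$ and latency $L^*$ that follows the orientation. For every instance, $G$ has a flow of rate $N$ and cost at most $NL^*$.*

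*Proof:* Send one unit through entrance $i$ and exit $i$, divided equally among three routes:

- the fast street, one step left along the top row, $P_{3i-2}$, and the slow street;
- the fast street, $P_{3i-1}$, and the fast street;
- the slow street, $P_{3i}$, one step left along the bottom row, and the fast street.

The crossings are disjoint, and $P_{3i-1}$ has latency $\eta D$. The flow in the core thus consists of $N$ disjoint subdivided copies of the equilibrium in Subsection 4.1, with latencies multiplied by $\eta$. This proves the first statement.

For the second, keep the same loads outside the grid, and cross the grid on edges of length zero. ■

## 4.3 Good Subnetworks Contain Many Exact Detours

**Lemma 4.3** *Let $H$ be a subnetwork of $G$, and let $|r-N|\le\eta^2N$. If $L(H,r)\le L^*+\eta^2$, then the flow paths of a Nash flow of rate $r$ in $H$ contain at least $N/3$ disjoint crossings of $\Gamma$ of length exactly $\Lambda$.*

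*Proof:* Fix a Nash flow with labels $d$, and let $L=L(H,r)$. Constants hidden in $O(\cdot)$ depend only on $\beta$.

**Step 1: most entrances and exits carry about one unit.** Let $x_e$ be the flow in the downward direction of an entrance or exit $e$. For both of the latency functions used on these streets, and all $x\ge0$,
$$x\,\ell_e(x)\ge\ell_e(1)+(\beta+1)(x-1)+(x-1)^2 .$$
This follows from $x^{\beta+1}-1-(\beta+1)(x-1)\ge\beta(x-1)^2$ and $\beta\ge2$.

Every $s$-$t$ path goes down at least one entrance and at least one exit. Call it *regular* if it goes down exactly one of each. A regular path runs along the source spine, down an entrance, through the core, down an exit, and along the sink spine. Its part in the core is its *middle*.

Let $Y=\sum_ex_e-2r$. This is at least the flow on irregular paths. Let $K$ be the cost incurred in the core. Summing the inequality above gives
$$rL\ge NL_0+(\beta+1)(Y+2r-2N)+\sum_e(x_e-1)^2+K .$$
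By our hypotheses on $r$ and $L$, it follows that $L=L_0+O(\eta)$ and
$$Y+\sum_e(x_e-1)^2+K\le\eta g^*N+O(\eta^2N). \tag{3}$$

Call an entrance or exit *balanced* if $|x_e-1|\le\omega^4$. An unbalanced one satisfies $\max\{1,x_e\}\le2(x_e-1)^2/\omega^8$. By (3), both the number of unbalanced entrances and exits and the flow down them are $O(\omega^4N)$.

Call a flow path *typical* if it is regular, its entrance and exit are balanced, and its middle has latency at most $\omega^4$. By (3) and Markov's inequality, the flow on atypical paths is $O(\omega^4N)$.

Consider a typical path with entrance $i$ and exit $j$. Since $L=L_0+O(\eta)$, the indices $i$ and $j$ have the same parity, which we call the parity of the path. The labels on its middle are $1+O(\omega^4)$ if it is odd, and $1+\beta/2+O(\omega^4)$ if it is even. Therefore *typical paths of opposite parity have disjoint middles*.

**Step 2: entrances and exits pair up.** Call an entrance or exit *full* if it carries at least $1-\omega^2$ units of typical flow. A balanced one that is not full carries at least $\omega^2-\omega^4$ units of atypical flow. So all but $O(\omega^2N)$ are full.

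Call entrance $i$ *good* if it is full, and entrances $i-1$ and $i+1$ are full whenever they exist. Define good exits in the same way. Again, all but $O(\omega^2N)$ are good.

We claim that if the middles of two typical paths meet, and one of them uses a good entrance $i$, then so does the other. Suppose that the other uses entrance $i'>i$; the case $i'<i$ is symmetric. The two paths have the same parity, so $i'\ge i+2$. The union of their middles contains a path, ignoring directions, from $\sigma_i$ to $\sigma_{i'}$. Entrance $i+1$ is full, so a middle of the opposite parity runs from $\sigma_{i+1}$ to some $\tau_j$. These two paths are disjoint, contrary to Proposition 2.5. The same claim holds for exits.

A *couple* is a pair $(i,j)$ of a good entrance and a good exit that are joined by a typical path. By the claim:

- all typical flow through entrance $i$ or through exit $j$ goes from $i$ to $j$, and it amounts to at least $1-\omega^2$;
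- typical paths of different couples have disjoint middles.

Every entrance and exit carries at most $1+\omega^4$ units of typical flow. Hence all but $O(\omega^2N)$ of the flow is typical flow of couples, and there are at least $(1-O(\omega^2))N$ couples.

**Step 3: a single couple.** For a couple $(i,j)$, let $M=(d(\tau_j)-d(\sigma_i))/\eta$. Each of its middles has latency $\eta M$. In this step we measure latencies in units of $\eta$.

Let $x$ be the fraction of the couple's typical flow whose middle starts with a fast street. Let $y$ be the fraction whose middle ends with one. This flow has value at least $1-\omega^2$, and other flow can only increase latencies. So, up to an additive $O(\omega^2)$, the two edges from $\sigma_i$ into the grid have latencies at least $F(x)$ and $S(1-x)$. Likewise, the two edges from the grid into $\tau_j$ have latencies at least $F(y)$ and $S(1-y)$. There are three cases.

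- Some middle both starts and ends with a slow street. Then $M\ge2$.
- $x=1$ or $y=1$, say $x=1$. Then the first edge has latency at least $1-O(\omega^2)$. Either some middle ends with a slow street, or $y=1$. In both situations $M\ge2-O(\omega^2)$.
- Neither of the above holds. Then both a fast–slow middle and a slow–fast middle occur, and
$$M\ge F(x)+S(1-y)-O(\omega^2),\qquad M\ge S(1-x)+F(y)-O(\omega^2).$$

In the third case, averaging the two inequalities and using (2) gives
$$M\ge g^*+\tfrac{c_\beta}2\bigl((x-2/3)^2+(y-2/3)^2\bigr)-O(\omega^2). \tag{4}$$
Since $g^*<2$, every couple has $M\ge g^*-O(\omega^2)$.

On the other hand, $(1-\omega^2)\,\eta\sum M\le K$, where the sum is over couples. By (3) and Step 2, the average of $M$ is at most $g^*+O(\omega^2)$. Markov's inequality now shows that at least half of the couples have $M=g^*+O(\omega^2)$. For small $\omega$ there are at least $N/3$ such couples.

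**Step 4: the detours are exact.** Consider one of these couples. It falls under the third case, and (4) gives $x,y=2/3+O(\omega)$.

Let $\mu$ be the actual latency of the fast edge leaving $\sigma_i$, in units of $\eta$. Since a fast–slow middle exists,
$$F(x)-O(\omega^2)\le\mu\le M-S(1-y)+O(\omega^2).$$
Hence $\mu=F(2/3)+O(\omega)$. The same estimate holds for the fast edge entering $\tau_j$.

As $x+y>1$, some middle both starts and ends with a fast street. Delete its first and last edges. What remains is a path $R$ from the top row to the bottom row, with latency
$$\eta\bigl(g^*-2F(2/3)+O(\omega)\bigr)=\eta\bigl(D+O(\omega)\bigr)<\eta .$$
A simple path in the core that passes through some $\sigma_{i'}$ or $\tau_{j'}$ uses a slow street, which has latency at least $\eta$. So $R$ lies in the grid and is a crossing. Its length is an integer of the form $\Lambda(1+O(\omega))$, and for small $\omega$ it must equal $\Lambda$.

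By Step 2, the crossings obtained from different couples are disjoint. ■

## 4.4 Proof of Hardness

*Proof of Proposition 4.1:* For a "no" instance, Lemma 4.3 gives $L(H,r)>L^*+\eta^2$ for every $H$ whenever $|r-N|\le\eta^2N$.

The same bound holds for $H=G$ and every instance. Indeed, the streets of latency zero then connect the whole grid, so $d$ is constant on it. No flow path can contain a crossing of positive length.

Replace every function $\ell_e(x)$ by $\ell_e(Nx)/L^*$, and take $\kappa=\eta^2/L^*$. This gives property 2. Lemma 4.2 gives properties 1 and 3. ■

We use the next lemma twice to pass between the three classes.

**Lemma 4.4** *Suppose that a polynomial-time reduction produces a standard network, a rate $r$, and numbers $T_1<T_2$. Suppose that a "yes" instance has a tight flow of rate $r$ and latency at most $T_1$ that follows the orientation, while a "no" instance has $L(H,r)>T_2$ for every $H$. Then the same gap can be produced in each of the classes (a), (b) and (c), using only constant latency functions in addition to the given ones.*

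*Proof:* Class (a) is immediate. For (b), keep only the edges of the orientation. This preserves the tight flow and creates no new subnetworks.

For (c), use Proposition 2.4 to place a subdivision of the network in a grid. On each subdivided street, give one segment the original latency function and the others latency zero. Give every other street of the grid a constant latency greater than $T_2$.

The tight flow carries over. Conversely, a Nash flow of latency at most $T_2$ in a subnetwork of the grid avoids the added streets. Its flow-carrying edges then define a subnetwork of the original network with the same equilibrium latency. ■

Theorem 1.2 follows from Theorem 3.1, Proposition 4.1 and Lemma 4.4.

# 5 Polynomials of Higher Degree

We now place copies of the network of Proposition 4.1 in a Braess graph, so that their losses add up. Fix $\beta=2$. Let $G$ be that network and $\kappa$ its constant, which is now an absolute constant.

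**Proposition 5.1** *Let $p\ge2$ be such that $k=\lfloor\kappa p/(4\ln p)\rfloor\ge1$, and let $r=2k+1$. In time polynomial in $p$ and the size of $G$, one can build a standard network $G_p$ with $O(k|V(G)|)$ vertices and latency functions of degree at most $p$, such that:*

1. *For a "yes" instance, $G_p$ has a tight flow of rate $r$ and latency at most $4$ that follows the orientation.*
2. *For a "no" instance, $L(H,r)>\kappa k/2$ for every subnetwork $H$. For every instance, $L(G_p,r)>\kappa k/2$.*
3. *For every instance, $G_p$ has a flow of rate $r$ and cost at most $4r$.*

*Proof:* Take vertices $v_1,\dots,v_k$ and $w_1,\dots,w_k$, and write $v_{k+1}=s$ and $w_0=t$. Add spines $s=s_k,\dots,s_1$ and $t=t_1,\dots,t_k$ of latency zero, and the following connections.

- **Feeders.** For $i\in[k]$, the streets $s_iv_i$ and $w_it_i$ have latency $(x/2)^p$.
- **Rungs.** For $i\in[k]$, the street $v_iw_i$ has constant latency $1+\kappa/2$.
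- **Links.** For $i\in[k+1]$, link $i$ runs from $v_i$ to $w_{i-1}$. It consists of a street with latency $(\kappa/2)x^p$, followed in series by a copy of $G$. For $i=1$ and $i=k+1$, add $1$ to the latency of that street.

Draw $s,w_k,v_k,\dots,w_1,v_1,t$ on a line, with links and rungs alternating between them. Put the source spine above the line and the sink spine below it. The drawing is planar, because $G$ has its terminals on its outer face. At most four streets meet at a vertex.

Orient the spines away from $s$ and toward $t$, the feeders, rungs and links as written, and each copy of $G$ by its own orientation. The network is standard.

*Properties 1 and 3.* Send two units along every feeder, and one unit along every rung and every link. In the "yes" case, use the tight flow inside each copy of $G$. The resulting flow is tight, with
$$d(v_i)=1,\qquad d(w_i)=2+\kappa/2\quad(i\in[k]),\qquad d(t)=3+\kappa/2 .$$
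Using the flow of cost at most $1$ in each copy instead gives property 3.

*Property 2.* Suppose that the instance is a "no" instance or that $H=G_p$, and that $L(H,r)\le\kappa k/2$. Take an acyclic Nash flow, with labels $d$. Put $\zeta=k^{1/p}-1$. Since $k\le p$, we have $\zeta\le2(\ln p)/p$, and hence $2k\zeta\le\kappa$.

No flow-carrying edge has latency above $\kappa k/2$. So the net forward flow is at most $2(1+\zeta)$ on each feeder and at most $1+\zeta$ on each link.

For $i\in[k+1]$, consider the set consisting of the source spine, the vertices $v_j,w_j$ with $i\le j\le k$, and the links with index greater than $i$. It is joined to the rest of the network only by link $i$ and by $k$ feeders, all oriented outward. The net flow on link $i$ is therefore at least
$$r-2k(1+\zeta)=1-2k\zeta\ge1-\kappa .$$

The same cut for $i=k+1$ shows that each feeder $s_jv_j$ has net flow at least $2-(2k-1)\zeta$. By conservation at $v_j$, rung $j$ has net flow at least $1-2k\zeta>0$. Hence
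$$d(w_j)-d(v_j)=1+\kappa/2\qquad(j\in[k]). \tag{5}$$

The flow is acyclic, so it traverses each copy of $G$ only in the forward direction. By Proposition 2.1, its restriction to a copy is a Nash flow for the part of that copy lying in $H$. Its rate lies in $[1-\kappa,1+\kappa]$. Proposition 4.1 therefore gives
$$d(w_{i-1})-d(v_i)>1+\kappa\qquad(i\in[k+1]). \tag{6}$$

Adding (6) over the links and subtracting (5) over the rungs, we obtain
$$L(H,r)=d(t)-d(s)>(k+1)(1+\kappa)-k(1+\kappa/2)>\kappa k/2 ,$$
a contradiction. ■

*Proof of Theorem 1.1:* By Proposition 5.1 and Lemma 4.4, approximation within $\kappa k/8$ is NP-hard on all three classes once this factor exceeds $1$. The factor is $\Omega(p/\ln p)$, so it is at least $1+c\,p/\ln p$ for a suitable $c>0$ and all $p$ above an absolute constant.

For the finitely many remaining $p\ge2$, apply Theorem 1.2 with $\beta=2$ and decrease $c$. ■

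The gap also applies to detection. The *Braess ratio* of a network $G'$ at rate $r$ is $L(G',r)/\min_HL(H,r)$. For degree $p$ it is at most $\rho_p$.

**Corollary 5.2** *There are constants $c',C>0$ such that the following holds for every sufficiently large $p$. In planar two-way networks with polynomial latency functions of degree at most $p$, it is NP-hard to distinguish Braess ratio at least $c'p/\ln p$ from Braess ratio at most $C$.*

*Proof:* By Propositions 2.2 and 5.1, every instance satisfies $\kappa k/2<L(G_p,r)\le4\rho_p$. The Braess ratio thus exceeds $\kappa k/8$ in the "yes" case. In the "no" case it is at most $8\rho_p/(\kappa k)=O(1)$. ■

Finally, we let the degree grow. This extends Corollary 5.7 of [17] to planar networks.

**Corollary 5.3** *Fix $\epsilon\in(0,1)$, and allow polynomial latency functions of arbitrary degree, given by their lists of coefficients. Then network design on $n$-vertex networks of class (a) is NP-hard to approximate within $n^{1-\epsilon}$.*

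*Proof:* Let $G$ have $n_0$ vertices, and take $p=n_0^{\,j}$ for a fixed integer $j>1/\epsilon$. Then $G_p$ has polynomial size, with $n=O(kn_0)$ and $k=\Theta(n_0^{\,j}/\log n_0)$. For large $n_0$, the gap $\kappa k/8$ exceeds $n^{1-\epsilon}$. ■

# 6 Future Work

## 6.1 Linear Latency Functions

Our reduction needs a connection that is better slowed down than either kept or removed. With linear latency functions and a single commodity, adding constant costs to edges never outperforms the best edge removal [9]. A different idea is therefore needed for $p=1$.

**Open Question 1** Can the ratio $4/3$ be improved for planar single-commodity networks with linear latency functions? Is there an approximation scheme?

## 6.2 Designers Who Can Add Delay

A designer who may add delay to a street, by a signal or a toll, can supply the delay $D$ directly and has no need for our detours.

**Open Question 2** For a fixed degree, does this more powerful designer have an approximation scheme on planar single-commodity networks, when the added delays count toward the objective?

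## 6.3 The Exact Threshold

**Open Question 3** For $p\ge2$, is the best ratio achievable on planar networks exactly $\rho_p$?

## References

[1] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5(1):60–75, 1995.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

[3] M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[4] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 12:258–268, 1968.

[5] Bureau of Public Roads. *Traffic Assignment Manual*. U.S. Department of Commerce, 1964.

[6] Y. Cheng and T. Jiang. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234, 2026.

[7] J. Chuzhoy and D. H. K. Kim. On approximating node-disjoint paths in grids. In *Proceedings of APPROX/RANDOM*, 2015.

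[8] J. Chuzhoy, D. H. K. Kim, and R. Nimavat. Almost polynomial hardness of node-disjoint paths in grids. In *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018.

[9] R. Cole, Y. Dodis, and T. Roughgarden. How much can taxes help selfish routing? *Journal of Computer and System Sciences*, 72(3):444–467, 2006.

[10] D. Fotakis, A. C. Kaporis, and P. G. Spirakis. Efficient methods for selfish network design. *Theoretical Computer Science*, 448:9–20, 2012.

[11] M. Gairing, T. Harks, and M. Klimm. Complexity and approximation of the continuous network design problem. arXiv:1307.4258, 2013.

[12] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[13] P. Kleer and G. Schäfer. The impact of worst-case deviations in non-atomic network routing games. *Theory of Computing Systems*, 63(1):54–89, 2019.

[14] H. Lin, T. Roughgarden, É. Tardos, and A. Walkover. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM Journal on Discrete Mathematics*, 25(4):1667–1686, 2011.

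[15] A. Lu and S. J. Miller. Braess' paradox in uniform affine grid networks. arXiv:2608.28938, 2026.

[16] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2):341–364, 2003.

[17] T. Roughgarden. On the severity of Braess's Paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences*, 72(5):922–953, 2006. Numbering refers to the manuscript of January 20, 2004.

[18] A. Schrijver. Finding $k$ disjoint paths in a directed planar graph. *SIAM Journal on Computing*, 23(4):780–788, 1994.

[19] L. J. Schulman and D. Zuckerman. Asymptotically good codes correcting insertions, deletions, and transpositions. *IEEE Transactions on Information Theory*, 45(7):2552–2557, 1999.

[20] Y. Shiloach. A polynomial solution to the undirected two paths problem. *Journal of the ACM*, 27(3):445–456, 1980.

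[21] R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems*, 36(9):1230–1234, 1989.

[22] H. Youn, M. T. Gastner, and H. Jeong. Price of anarchy in transportation networks: Efficiency and optimality control. *Physical Review Letters*, 101:128701, 2008.
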